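# THE CONVEX SETS THAT ADMIT A NONLINEAR ERGODIC THEOREM FOR PROJECTED ORBITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a nonempty closed convex subset of a real Hilbert space. We determine when the means $\frac1t\int_0^tP_CT(s)x\,ds$ and $\frac1{n+1}\sum_{i=0}^nP_CT^ix$ converge weakly for all nonexpansive semigroups and mappings that have a fixed point. This happens if and only if $P_C$ is weakly sequentially continuous or $C$ can be approximated on every ball by solids of revolution with finite-dimensional axes. A bounded set qualifies if and only if it is a Hausdorff limit of such solids. For every set that does not qualify, convergence fails both for an affine isometry and for a convex gradient flow. For example, the unit ball and the positive cone of $\ell^2$ qualify, while their intersection and the positive cone of $L^2[0,1]$ do not.

*2020 Mathematics Subject Classification.* Primary: 47H25, 47H09; Secondary: 47H20, 52A07.

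*Key words and phrases.* Nonexpansive semigroup, nonlinear ergodic theorem, metric projection, solid of revolution, Hilbert space.

## 1. Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection onto $C$, $d_C$ for the distance to $C$, and $B_R$ for the closed ball of radius $R$ about $0$. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence.

Time runs through $\mathbb T=[0,\infty)$ or $\mathbb T=\{0,1,2,\dots\}$. A *nonexpansive semigroup* $S=\{T(s):s\in\mathbb T\}$ consists of nonexpansive self-mappings of a closed convex set $D\subset H$ such that $T(0)=I$, $T(s+h)=T(s)T(h)$, and each $s\mapsto T(s)x$ is continuous. In discrete time these are the powers of one mapping. The semigroup is *odd* if $D=-D$ and every $T(s)$ is odd.

An *orbit* will always mean a curve $u(s)=T(s)x$, $x\in D$, of a nonexpansive semigroup whose set $F(S)$ of common fixed points is nonempty. Orbits are therefore bounded. For a function $g$ on $\mathbb T$, put
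$$M_t[g]=\frac1t\int_0^tg(s)\,ds\qquad\text{or}\qquad M_t[g]=\frac1t\sum_{s=0}^{t-1}g(s),$$
according to the kind of time. The classical nonlinear ergodic theorem reads as follows.

**Theorem 1.1** ([1, 2, 4, 9]). *For every orbit $u$, the means $M_t[u]$ converge weakly to a point of $F(S)$. If $S$ is odd, they converge strongly.*

Bruck [10], Djafari Rouhani [12], and Ruess and Summers [18] obtained extensions to almost convergence, almost nonexpansive sequences and weakly almost periodic motions. Without oddness, strong convergence can fail [16]. Recently, Bauschke and Tung showed that it can fail for firmly nonexpansive mappings [6] and for alternating projections [7].

Projected orbits have been studied when the set is tied to the dynamics. For instance, $P_{F(S)}u(s)$ converges strongly [4]. By a theorem of Svaiter [22], the Douglas–Rachford iterates of two intersecting closed convex sets have weakly convergent projections onto the first set.

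Shimizu and Takahashi [21] used ergodic means inside a strongly convergent iteration. Later, Sahebi and Ebrahimi [19] considered the scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)\Lambda_n,\qquad \Lambda_n=\frac1{t_n}\int_0^{t_n}T(s)P_{C_2}\omega_n\,ds,$$
where $\omega_n$ is an average of equilibrium steps. In their Corollary 3.3, which they introduce as a mean ergodic theorem, the projection and the dynamics change places:
$$\Lambda_n=\frac1{n+1}\sum_{i=0}^nP_{C_2}T^i\omega_n .$$
If $\omega_n$ is held fixed, the first mean is covered by Theorem 1.1. The second is not, because projections are nonlinear and need not be weakly sequentially continuous, even for a ball [23]. Its convergence is not discussed in [19].

This leads to the following problem, which we have not seen posed elsewhere.

> *For which closed convex sets $C$ does $M_t[P_Cu]$ converge weakly for every orbit $u$?*

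**Definition 1.2.** A *rotation about* a subspace $E$ is a surjective linear isometry of $H$ that fixes $E$ pointwise. A *solid of revolution* is a nonempty closed convex set that is invariant under all rotations about some finite-dimensional subspace, called its axis. The set $C$ is *round* if for all $R,\varepsilon>0$ there is a solid of revolution $Z$ with
$$C\cap B_R\subset Z\subset C+B_\varepsilon .$$

Our main result, Theorem 3.2, says that the sets in question are exactly the round sets and the sets with weakly sequentially continuous projection. In infinite dimensions neither class contains the other. The case $C=H$ gives the weak convergence in Theorem 1.1. The main step is a rigidity argument showing that there is no third kind of set.

Corollary 3.3 characterizes strong convergence for all orbits. For odd semigroups we characterize strong convergence only when $C$ is bounded.

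## 2. Preliminaries and Lemmas

**Lemma 2.1** ([5, 8]).

(a) *A point $p\in C$ equals $P_Cx$ if and only if $\langle x-p,c-p\rangle\le0$ for all $c\in C$. The mapping $P_C$ is nonexpansive. The function $\frac12d_C^2$ is convex and Fréchet differentiable, with gradient $I-P_C$.*

(b) *Let $\psi:H\to\mathbb R$ be continuous and convex. The locally absolutely continuous solutions of $-u'\in\partial\psi(u)$ form a nonexpansive semigroup on $H$, the gradient flow of $\psi$. The mapping $\operatorname{prox}_\psi=(I+\partial\psi)^{-1}$ is nonexpansive. The fixed points of either are the minimizers of $\psi$.*

The next lemma is a form of the ergodic theorems in [9, 10, 12]. We include its short proof.

**Lemma 2.2.** *Let $g$ be a bounded continuous function from $\mathbb T$ into a Hilbert space such that*
$$\Delta(s,s',h):=\langle g(s+h),g(s'+h)\rangle-\langle g(s),g(s')\rangle\ge0\qquad(s,s',h\in\mathbb T).$$
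*Then $M_t[g]$ converges weakly. If also $\sup_h\Delta(s,s',h)\to0$ as $s,s'\to\infty$, it converges strongly.*

**Proof.** Let $m$ and $m'$ be weak sequential cluster points of $M_t[g]$ as $t\to\infty$. Averaging the inequality in $s'$ gives $\langle g(s+h),m\rangle\ge\langle g(s),m\rangle$. Thus $\langle g(s),m\rangle$ converges, and its limit equals both $\|m\|^2$ and $\langle m',m\rangle$. By symmetry $\|m'\|^2=\langle m,m'\rangle$, so $m=m'$.

For the second assertion, choose $s_0$ such that $\Delta\le\varepsilon$ for $s,s'\ge s_0$. Since $m$ belongs to the closed convex hull of $\{g(s):s\ge s_0\}$, some finite convex combination $w(h)=\sum_j\lambda_jg(s_j+h)$ with $s_j\ge s_0$ satisfies $\|w(0)\|^2\le\|m\|^2+\varepsilon$. Then $\|w(h)\|^2\le\|m\|^2+2\varepsilon$ for all $h$, and $M_t[w]-M_t[g]\to0$. As $\varepsilon$ is arbitrary, $\limsup\|M_t[g]\|\le\|m\|$, which gives strong convergence. □

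Two sequences $\{x_n\},\{y_n\}$ are *matched at $z$* if both converge weakly to $z$ and $\|x_n-z\|$, $\|y_n-z\|$ converge to the same number. A function $\varphi:H\to\mathbb R$ is *isotropic* if it is uniformly continuous on bounded sets and $\varphi(x_n)-\varphi(y_n)\to0$ for every matched pair.

**Remark 2.3.** Isotropic functions form an algebra that contains the continuous linear functionals and is closed under uniform convergence on balls.

If $\varphi$ is uniformly continuous on bounded sets and invariant under the rotations about a finite-dimensional $E$, then it is isotropic. Indeed, it is then a continuous function of $(P_Ex,\|x-P_Ex\|)$, and this pair has the same limit along matched sequences.

**Lemma 2.4.** *Let $\varphi$ be isotropic and let $R,\varepsilon>0$.*

(a) *There are a finite-dimensional subspace $E$ and $\delta>0$ such that $|\varphi(x)-\varphi(y)|\le\varepsilon$ whenever $x,y\in B_R$, $\|P_E(x-y)\|\le\delta$ and $\big|\|x\|^2-\|y\|^2\big|\le\delta$.*

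(b) *On $B_R$, the function $\varphi$ is a uniform limit of linear combinations of the functions $G_{\lambda,y}(x)=e^{-\lambda\|x-y\|^2}$, where $\lambda>0$ and $y\in H$.*

**Proof.** (a) Otherwise, choose inductively $x_n,y_n\in B_R$ that violate the assertion for $\delta=1/n$ and $E=\operatorname{span}\{x_j,y_j:j<n\}$. Then $x_n-y_n\rightharpoonup0$ and $\|x_n\|^2-\|y_n\|^2\to0$. Some subsequence of this pair is matched, a contradiction.

(b) Give $B_R$ the weak topology, and let $X$ be the closure of $\{(x,\|x\|^2):x\in B_R\}$ in the compact space $B_R\times[0,R^2]$. This is a space of types in the sense of Krivine and Maurey [17]. By (a), the function $(x,\|x\|^2)\mapsto\varphi(x)$ is uniformly continuous, so it extends continuously to $X$.

The function $G_{\lambda,y}$ extends as
$$(z,q)\mapsto\exp\big(-\lambda(q-2\langle z,y\rangle+\|y\|^2)\big).$$
These extensions vanish nowhere and separate points. The product of two of them is a constant multiple of a third. The Stone–Weierstrass theorem now applies. □

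**Lemma 2.5.** *The set $C$ is round if and only if $d_C$ is isotropic. In that case $P_C$ is, on each ball, a uniform limit of mappings*
$$x\mapsto\varphi_0(x)x+\sum_{i=1}^m\varphi_i(x)f_i,\tag{2.1}$$
*where $f_i\in H$ and all $\varphi_i$ are isotropic.*

**Proof.** Suppose that $d_C$ is isotropic. Take $R$ so large that $C\cap B_R\ne\emptyset$, and take $E$ from Lemma 2.4(a). Let $Z$ be the closed convex hull of all rotations of $C\cap B_R$ about $E$. The continuous convex function $d_C$ is at most $\varepsilon$ on each rotated set, hence on $Z$. Thus $C$ is round.

Conversely, let $C$ be round and let $R,\eta>0$. Since $P_C(B_R)$ is bounded, there is a solid of revolution $Z$, with axis $E$, such that $P_C(B_R)\subset Z\subset C+B_\eta$. Then $|d_C-d_Z|\le\eta$ on $B_R$, so $d_C$ is isotropic by Remark 2.3. For $x\in B_R$, Lemma 2.1(a) gives
$$\langle x-P_Cx,P_Zx-P_Cx\rangle\le\eta\,d_C(x),\qquad\langle P_Zx-x,P_Zx-P_Cx\rangle\le0 .$$
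Hence $\|P_Zx-P_Cx\|^2\le\eta\,d_C(x)$, and it suffices to approximate $P_Z$.

The mapping $P_Z$ commutes with rotations about $E$. Using the rotation that equals $I$ on $E+\mathbb Rx$ and $-I$ on its orthogonal complement, we get $P_Zx\in E+\mathbb Rx$. Write $x'=x-P_Ex$. Then $(P_Zx)'$ is a multiple of $x'$. Moreover $P_ZP_Ex\in E$, so $\|(P_Zx)'\|\le\|P_Zx-P_ZP_Ex\|\le\|x'\|$. Put
$$\varphi_0(x)=\frac{\langle P_Zx,x'\rangle}{\|x'\|^2+\eta^2}.$$
Then $\|(P_Zx)'-\varphi_0(x)x'\|\le\eta/2$. Therefore $P_Zx$ lies within $\eta/2$ of
$$\varphi_0(x)x+\big(P_EP_Zx-\varphi_0(x)P_Ex\big).$$
By Remark 2.3, $\varphi_0$ is isotropic, and so are the coordinates of the bracket in a basis of $E$. □

The next construction prescribes the places where a gradient flow spends its time. It follows the ideas behind the counterexamples of Baillon [3], Güler [13] and Hundal [15]; see also [6]. The path along successive quarter circles is Hundal's.

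**Lemma 2.6.** *Let $\{e_j\}_{j\ge0}$ be orthonormal and let $\rho>0$. There are a Lipschitz convex function $\psi$ on $H$ minimized at $0$, an orbit $u$ of its gradient flow, and integers $t_j\to\infty$ such that*
$$u(s)\rightharpoonup0,\qquad u(i+1)=\operatorname{prox}_\psi u(i)\quad(i=0,1,\dots),\qquad M_{t_j}\big[\|u-\rho e_j\|\big]\to0 .$$
*The last assertion holds for both the continuous and the discrete means.*

**Proof.** Divide the quarter circle from $e_j$ to $e_{j+1}$ into $2^{j+1}$ equal arcs. List all division points in order as $\xi_0=e_0,\xi_1,\dots$, and let $\theta_n$ be the angle between $\xi_n$ and $\xi_{n+1}$. Since $\sum\theta_n^2<\infty$, the numbers $r_n=\rho\prod_{i\ge n}(\cos\theta_i)^{-2}$ are finite and decrease strictly to $\rho$. Put $p_n=r_n\xi_n$ and $v_n=p_{n+1}-p_n$. Then $p_n\rightharpoonup0$ and $v_n\to0$.

Let $\zeta_n$ be the forward unit tangent at $\xi_{n+1}$ to the arc from $\xi_n$ to $\xi_{n+1}$. Then $\langle\zeta_n,\xi_k\rangle\ge0$ for $k\ge n+1$, and
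$$v_n=r_n(\sin\theta_n\,\zeta_n-\kappa_n\xi_{n+1}),\qquad\kappa_n=\cos\theta_n-\cos^2\theta_n>0 .$$
Consequently,
$$\langle v_n,p_k-p_{n+1}\rangle\ge r_n\kappa_n(r_{n+1}-r_{n+2})=:\gamma_n>0\qquad(k\ge n+2).\tag{2.2}$$

Choose positive integers $L_n$ such that, with $h_n=\sum_{i\ge n}\|v_i\|^2/L_i$,
$$h_{n+1}\le\frac{\gamma_n}{L_n},\qquad\frac{4r_0^2}{L_{n+1}}\le\frac{\|v_n\|^2}{L_n},\qquad L_n\ge n\sum_{i<n}L_i .\tag{2.3}$$
This can be done inductively, because the first condition follows if $\|v_i\|^2/L_i\le2^{n-i}\gamma_n/L_n$ whenever $n<i$. Define
$$\ell_n(x)=h_n-\frac{\langle v_n,x-p_n\rangle}{L_n},\qquad\psi=\sup_n\ell_n .$$
We have $\ell_n(p_k)=h_k$ for $k=n,n+1$. For $k\ge n+2$, (2.2) and (2.3) give $\ell_n(p_k)\le0\le h_k$. For $k<n$,
$$\ell_n(p_k)\le h_n+4r_0^2/L_n\le h_{n-1}\le h_k .$$
Thus $\psi$ is finite, Lipschitz and convex, and it agrees with $\ell_n$ on $[p_n,p_{n+1}]$. In particular, $-v_n/L_n$ is a subgradient at every point of this segment. Since $\ell_n\to0$ pointwise, $\psi\ge0$. Weak lower semicontinuity gives $\psi(0)\le\lim h_n=0$.

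Let $u$ traverse the segments $[p_n,p_{n+1}]$ in succession, each at constant speed and in time $L_n$. Then $u(s)\rightharpoonup0$ and $-u'\in\partial\psi(u)$ almost everywhere. Since the $L_n$ are integers, also $u(i)-u(i+1)\in\partial\psi(u(i+1))$.

Finally, if $\xi_{n+1}=e_j$, put $t_j=L_0+\dots+L_n$. By (2.3), all but a fraction at most $1/(n+1)$ of the time before $t_j$ is spent on $[p_n,p_{n+1}]$. This segment lies within $\|v_n\|+r_{n+1}-\rho$ of $\rho e_j$, and that bound tends to zero. □

## 3. Ergodic means of projected orbits

We first determine which scalar functions can be averaged along all orbits. The positive part combines Lemma 2.2 with Schoenberg's Gaussian embedding [20].

**Theorem 3.1.** *Let $\varphi:H\to\mathbb R$ be uniformly continuous on bounded sets.*

(i) *If $\varphi$ is isotropic, then $M_t[\varphi(u)]$ converges for every orbit $u$.*

(ii) *If $\varphi$ is isotropic, then $M_t[\varphi(u)u]$ converges strongly for every orbit of an odd semigroup.*

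(iii) *Suppose that $\varphi(x_n)-\varphi(y_n)\not\to0$ for a pair matched at $z$. Then $M_t[\varphi(u)]$ diverges for*

- *some orbit of an affine isometry whose only fixed point is $z$, which is also an orbit of a linear isometry;*
- *some orbit of the gradient flow, and some orbit of the proximal mapping, of a Lipschitz convex function minimized at $z$.*

**Proof.** For (i) and (ii), Lemma 2.4(b) allows us to assume that $\varphi=G_{\lambda,y}$. Define
$$\Gamma(x)=e^{-\lambda\|x\|^2}\Big(\sqrt{(2\lambda)^k/k!}\;x^{\otimes k}\Big)_{k\ge0}\in\bigoplus_{k\ge0}H^{\otimes k}.$$
Then $\langle\Gamma(x),\Gamma(\bar x)\rangle=e^{-\lambda\|x-\bar x\|^2}$. Put $g(s)=\Gamma(u(s)-y)$. Its components of degrees $0$ and $1$ are $\varphi(u)$ and $\sqrt{2\lambda}\,\varphi(u)(u-y)$.

**(i)** Since $\|u(s+h)-u(s'+h)\|\le\|u(s)-u(s')\|$, the function $g$ satisfies the first hypothesis of Lemma 2.2. Its component of degree $0$ gives the assertion.

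**(ii)** For an odd semigroup, $\|u(s)\|$ decreases to some $l$, and $\|u(s+h)+u(s'+h)\|\le\|u(s)+u(s')\|$. By the parallelogram law,
$$\|u(s)-u(s')\|^2-\|u(s+h)-u(s'+h)\|^2\le2\big(\|u(s)\|^2+\|u(s')\|^2-2l^2\big).$$
The quantity $\Delta(s,s',h)$ is at most $\lambda$ times the left side. Hence $M_t[g]$ converges strongly, and the components of degrees $0$ and $1$ give the assertion.

**(iii)** After passing to a subsequence, $\varphi(x_n)\to\alpha$ and $\varphi(y_n)\to\beta\ne\alpha$. By continuity, $\rho=\lim\|x_n-z\|$ is positive. The projections of $x_n-z$ and $y_n-z$ onto any finite-dimensional subspace tend to zero. We can therefore choose inductively orthonormal vectors $e_j\perp z$ and indices $n_j\uparrow\infty$ such that $z+\rho e_j$ lies within $1/(j+1)$ of $x_{n_j}$ for even $j$, and of $y_{n_j}$ for odd $j$. Thus
$$\varphi(z+\rho e_{2j})\to\alpha,\qquad\varphi(z+\rho e_{2j+1})\to\beta .\tag{3.1}$$

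Take a subsequence $\{f_i\}_{i\ge0}$ of $\{e_j\}$ made of blocks with alternately even and odd indices, the $k$-th block being at least $k$ times as long as all earlier blocks together. The means of $\varphi(z+\rho f_i)$ cluster at both $\alpha$ and $\beta$. Let $U_\pm$ be the linear isometry with $U_\pm f_i=f_{i+1}$ and $U_\pm=\pm I$ on $\{f_i\}^\perp$. The sequence $z+\rho f_i$ is an orbit of $U_+$. It is also an orbit of $x\mapsto z+U_-(x-z)$, whose only fixed point is $z$.

For the remaining examples, translate the function and the orbit of Lemma 2.6 by $z$. Since $\varphi$ is bounded and uniformly continuous on balls, $M_{t_j}[\varphi(z+u)]-\varphi(z+\rho e_j)\to0$ for both kinds of means. Now use (3.1). □

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The following are equivalent.*

(a) *The means $M_t[P_Cu]$ converge weakly for every orbit $u$, in continuous or discrete time.*

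(b) *They converge weakly for the orbits of every affine isometry of $H$ that has a unique fixed point, lying in $C$.*

(c) *They converge weakly for the gradient flow orbits of every Lipschitz convex function on $H$ that has a global minimizer in $C$.*

(d) *$P_C$ is weakly sequentially continuous, or $C$ is round.*

**Proof.** Put $\varphi_y(x)=\langle P_Cx,y\rangle$. If $P_C$ is weakly sequentially continuous, every $\varphi_y$ is clearly isotropic. If $C$ is round, the same follows from Lemma 2.5 and Remark 2.3. Since the means are bounded, Theorem 3.1(i) shows that (d) implies (a). Clearly (a) implies (b) and (c).

Assume (b) or (c). Theorem 3.1(iii), applied to each $\varphi_y$, gives
$$P_Cx_n-P_Cy_n\rightharpoonup0\quad\text{for every pair matched at a point of }C.\tag{3.2}$$
We deduce (d) from (3.2) in four steps.

**Step 1: passage to an ultrapower.** Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\widetilde H$ be the ultrapower of $H$ [14], that is, the Hilbert space of classes $[x_n]$ of bounded sequences with inner product $\lim_{\mathcal U}\langle x_n,y_n\rangle$. Identify $H$ with the constant sequences and write $\widetilde H=H\oplus V$ orthogonally. The orthogonal projection $\Pi$ onto $H$ sends $[x_n]$ to the weak $\mathcal U$-limit of $x_n$.

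The set
$$K=\{[x_n]:\lim\nolimits_{\mathcal U}d_C(x_n)=0\}$$
is closed and convex, and each of its elements has a representative with terms in $C$. By Lemma 2.1(a), $P_K[x_n]=[P_Cx_n]$. Also $C\subset K$, and $\Pi K=C$ because $C$ is weakly closed. We claim that
$$\Pi P_K(a+v)=\Pi P_K(a+w)\qquad(a\in C,\ v,w\in V,\ \|v\|=\|w\|).\tag{3.3}$$

Write $a+v=[x_n]$ and $a+w=[y_n]$. The four sequences $x_n,y_n,P_Cx_n,P_Cy_n$ lie in a ball of a separable closed subspace, which is weakly metrizable. Hence, along a single subsequence, they converge weakly to their $\mathcal U$-limits, while $\|x_n-a\|\to\|v\|$ and $\|y_n-a\|\to\|w\|$. The resulting pair is matched at $a$, so (3.2) gives (3.3).

**Step 2: slices can differ only by whole spheres.** For $a\in C$ and $\rho\ge0$, put
$$K_a=\{v\in V:a+v\in K\},\qquad\Sigma_\rho=\{w\in V:\|w\|=\rho\}.$$
Each slice $K_a$ is convex and contains $0$. We prove that, for $a,b\in C$,
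$$v\in K_b\setminus K_a\quad\Longrightarrow\quad\Sigma_{\|v\|}\subset K_b\setminus K_a .\tag{3.4}$$

Let $\rho=\|v\|>0$ and $\Phi=\frac12d_K^2$. By Lemma 2.1(a),
$$\nabla\Phi=I-P_K,\qquad\|\nabla\Phi\|^2=2\Phi .\tag{3.5}$$
By (3.3), for $c\in C$ and $w\in V$ the vector $\Pi\nabla\Phi(c+w)$ depends only on $c$ and $\|w\|$. Integrating along the segment from $b$ to $a$, we find a function $\delta$ such that
$$\Phi(a+w)-\Phi(b+w)=\delta(\|w\|)\qquad(w\in V).\tag{3.6}$$
Restriction to the ray through $v$ shows that $\delta$ is continuously differentiable.

For $0\le\tau\le1$ we have $\tau v\in K_b$, so $\delta(\tau\rho)=\Phi(a+\tau v)$. Thus $\delta$ is convex on $[0,\rho]$ and $\delta(0)=0<\delta(\rho)$. In particular,
$$m:=\delta'(\rho)>0 .$$

Let $w\in\Sigma_\rho$. By (3.6), $\Phi(a+w)\ge\delta(\rho)>0$, so $w\notin K_a$. Differentiating (3.6) in $w$ gives
$$(I-\Pi)\nabla\Phi(a+w)=(I-\Pi)\nabla\Phi(b+w)+\frac m\rho\,w .$$
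Now subtract the second identity in (3.5) at $b+w$ from the same identity at $a+w$:
$$2\delta(\rho)=\|\Pi\nabla\Phi(a+w)\|^2-\|\Pi\nabla\Phi(b+w)\|^2+m^2+\frac{2m}\rho\langle\nabla\Phi(b+w),w\rangle .$$
All terms except the last are independent of $w\in\Sigma_\rho$. Since $m>0$, the number $\langle\nabla\Phi(b+w),w\rangle$ is also constant on $\Sigma_\rho$. It vanishes at $w=v$, because $b+v\in K$. Convexity therefore yields
$$0=\Phi(b)\ge\Phi(b+w)-\langle\nabla\Phi(b+w),w\rangle=\Phi(b+w).$$
Hence $w\in K_b$, and (3.4) is proved.

**Step 3: all slices are equal, or every slice is a union of spheres $\Sigma_\rho$.** Suppose that two slices differ. By (3.4), $\Sigma_\rho\subset K_b\setminus K_a$ for some $a,b\in C$ and $\rho>0$. By convexity, $K_b$ contains the ball of radius $\rho$ in $V$, and all elements of $K_a$ have norm less than $\rho$.

Let $c\in C$ and $w\in K_c$. We show that $\Sigma_{\|w\|}\subset K_c$. If $w\notin K_a$, this follows from (3.4). If $w\in K_a$, then $\|w\|<\rho$, so $\Sigma_{\|w\|}\subset K_b$. If some point of this sphere were outside $K_c$, then (3.4) would put the whole sphere in $K_b\setminus K_c$. This is impossible, since $w\in K_c$.

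**Step 4: return to $H$.** Suppose first that all slices equal one set $L$. Then $K=C+L$ with $C\subset H$ and $L\subset V$, so
$$\Pi P_K(z+v)=P_Cz\qquad(z\in H,\ v\in V).$$
Let $x_n\rightharpoonup z$. Applying this identity to subsequences shows that $P_Cz$ is the only weak sequential cluster point of the bounded sequence $P_Cx_n$. Thus $P_C$ is weakly sequentially continuous.

In the other case, $K$ is invariant under all rotations of $\widetilde H$ about $H$. Hence $d_K(z+v)$ depends only on $z\in H$ and $\|v\|$. Since $d_K([x_n])=\lim_{\mathcal U}d_C(x_n)$, we get $\lim_{\mathcal U}(d_C(x_n)-d_C(y_n))=0$ for every matched pair. Subsequences of a matched pair are matched, so the ordinary limit is also zero. Thus $d_C$ is isotropic, and $C$ is round by Lemma 2.5. □

**Corollary 3.3.** *Let $C\subset H$ be nonempty, closed and convex.*

(i) *The means $M_t[P_Cu]$ converge strongly for every orbit if and only if every $C\cap B_R$ is compact.*

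(ii) *If $C$ is round, they converge strongly for every orbit of an odd semigroup.*

(iii) *If $C$ is bounded, the following are equivalent:*

- *the means converge weakly for every orbit;*
- *they converge strongly for every orbit of an odd semigroup;*
- *$C$ is round;*
- *$C$ is a limit of solids of revolution in the Hausdorff metric.*

**Proof.** **(i)** Suppose that every $C\cap B_R$ is compact, and let $x_n\rightharpoonup z$. The sequence $P_Cx_n$ is relatively compact. Passing to the limit in Lemma 2.1(a) shows that its only cluster point is $P_Cz$. Theorem 3.2 gives weak convergence of the means. They lie in a compact set, so they converge strongly.

Otherwise there are $c_n\in C$ with $c_n\rightharpoonup z$ and $\|c_n-z\|\to\rho>0$. As in the proof of Theorem 3.1(iii), choose orthonormal $e_j$ with $d_C(z+\rho e_j)\to0$. For the orbit $u$ of Lemma 2.6, $M_{t_j}[P_C(z+u)]-(z+\rho e_j)\to0$. These means do not converge strongly.

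**(ii)** Approximate $P_C$ by the mappings (2.1), and apply Theorem 3.1(i) and (ii).

**(iii)** If $Z$ is a solid of revolution, so is $Z+B_\varepsilon$. This gives the equivalence of the last two conditions. They imply the first two by Theorem 3.2 and (ii).

Either of the first two conditions implies (3.2), by the linear example in Theorem 3.1(iii), and hence implies (d). It remains to show that a bounded $C$ with weakly sequentially continuous projection is round.

Let $c_n\in C$, $c_n\rightharpoonup c$, $v_n=c_n-c$ and $b\in C$. By dominated convergence,
$$\tfrac12d_C^2(b+v_n)=\int_0^1\big\langle(I-P_C)(c+\tau(b-c)+v_n),\,b-c\big\rangle\,d\tau\to0 .$$
Consequently $\|b\|^2+\limsup\|v_n\|^2\le\sup_{x\in C}\|x\|^2$. Taking the supremum over $b$ gives $v_n\to0$, so $C$ is compact. Choose a finite-dimensional $E$ with $\|x-P_Ex\|\le\varepsilon/2$ on $C$. Then $Z=P_EC+B_{\varepsilon/2}$ is a solid of revolution, and $C\subset Z\subset C+B_\varepsilon$. □

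## 4. Application

The limit of the projected means detects the common fixed points that lie in $C$.

**Corollary 4.1.** *Let $C$ satisfy condition (d) of Theorem 3.2, and let $S$ be a nonexpansive semigroup on $D$ with $F(S)\cap C\ne\emptyset$. Let $Nx$ be the weak limit of $M_t[P_CT(\cdot)x]$. Then $N:D\to C$ is nonexpansive, $NT(s)=N$ for all $s$, and the fixed point set of $N$ is $F(S)\cap C$.*

**Proof.** Nonexpansiveness passes to weak limits, and a shift of time does not change the limit of the means. Clearly $N$ fixes $F(S)\cap C$.

Let $Nx=x$, so that $x\in C$. Put $u(s)=T(s)x$ and take $p\in F(S)\cap C$. By Lemma 2.1(a),
$$\|u-P_Cu\|^2+\|P_Cu-p\|^2\le\|u-p\|^2\le\|x-p\|^2 .$$
Expanding the second term gives
$$\|u-P_Cu\|^2+\|P_Cu-x\|^2\le2\langle x-P_Cu,x-p\rangle .$$
The means of the right side tend to zero, so $M_t[\|u-x\|]\to0$. Averaging
$$\|T(h)x-x\|\le\|x-u(s)\|+\|u(s+h)-x\|$$
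in $s$ yields $x\in F(S)$. □

Next we consider the equilibrium systems of [19]. Let $C_1$ be nonempty, closed and convex. For $i=1,\dots,k$, assume that

- $F_i:C_1\times C_1\to\mathbb R$ vanishes on the diagonal, satisfies $F_i(x,y)+F_i(y,x)\le0$, is upper semicontinuous along segments in $x$, and is convex and lower semicontinuous in $y$;
- $\Psi_i:H\to H$ is $\mu_i$-inverse strongly monotone, and $0<r<2\mu_i$;
- one point $q\in C_1$ satisfies $F_i(q,y)+\langle\Psi_iq,y-q\rangle\ge0$ for all $i$ and all $y\in C_1$.

The resolvent $T^{(i)}_rx$ is the unique $z\in C_1$ with $F_i(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C_1$. It is firmly nonexpansive [11].

**Corollary 4.2.** *A nonempty closed convex set $C$ satisfies (d) if and only if $P_Cx_n$ converges weakly for every such system and every sequence*
$$x_{n+1}=\frac1k\sum_{i=1}^kT^{(i)}_r(x_n-r\Psi_ix_n),\qquad x_0\in H .$$

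**Proof.** The iteration mapping is averaged and fixes $q$. Hence $x_n$ converges weakly to a fixed point $z$, and $\|x_n-z\|$ is nonincreasing [5]. Any two subsequences are therefore matched at $z$. Under (d), every $\langle P_C\,\cdot\,,y\rangle$ is isotropic, so $\langle P_Cx_n,y\rangle$ converges.

If (d) fails, then (3.2) fails. Theorem 3.1(iii) supplies a Lipschitz convex $\psi$ with a minimizer, and an orbit of $\operatorname{prox}_\psi$ whose projected means do not converge weakly. This orbit is generated by $k=1$, $C_1=H$, $\Psi_1=0$, $r=1$ and $F_1(x,y)=\psi(y)-\psi(x)$. □

The mean distance to $C$ distinguishes the two alternatives in (d).

**Corollary 4.3.** *The means $M_t[d_C(u)]$ converge for every orbit if and only if $C$ is round.*

**Proof.** Combine Lemma 2.5 with Theorem 3.1(i) and (iii). □

## 5. Examples

**Example 5.1.** Every nonempty finite intersection of closed balls and closed half-spaces is a solid of revolution. Its axis is spanned by the centers and the normals. Hence it satisfies (a). This includes the unit ball of $\ell^2$, whose projection is not weakly sequentially continuous: $e_1+e_n\rightharpoonup e_1$, whereas $P_{B_1}(e_1+e_n)\rightharpoonup e_1/\sqrt2$.

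The positive cone $\ell^2_+$ satisfies (a) for the other reason. Its projection acts coordinatewise, so it is weakly sequentially continuous. The cone is not round, since $e_n$ and $-e_n$ are matched and have distances $0$ and $1$ from it.

The same pair shows that the bounded set $B_1\cap\ell^2_+$ is not round. By Corollary 3.3(iii), it fails (a).

**Example 5.2.** Let $H$ be infinite-dimensional, and let $A$ be bounded, self-adjoint and strongly positive. The ellipsoid $C=\{x:\langle Ax,x\rangle\le1\}$ satisfies (a) if and only if $A-\sigma I$ is compact for some $\sigma$.

Indeed, if $A-\sigma I$ is compact, its self-adjoint finite-rank approximations give solids of revolution that converge to $C$ in the Hausdorff metric. Otherwise the essential spectrum contains two points $0<\sigma_1<\sigma_2$. Weyl's criterion provides weakly null sequences $x_n,y_n$ of norm $\sigma_1^{-1/2}$ with $\langle Ax_n,x_n\rangle\to1$ and $\langle Ay_n,y_n\rangle\to\sigma_2/\sigma_1$. Then $d_C(x_n)\to0$ and $\liminf d_C(y_n)>0$. So the bounded set $C$ is not round.

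**Example 5.3.** Let $C$ be the positive cone of $L^2[0,1]$. Take independent random variables $\xi_1,\xi_2,\dots$ on $[0,1]$ as follows. If $4^j\le n<2\cdot4^j$ for some $j\ge0$, then $\xi_n=\pm1$ with probability $1/2$ each. Otherwise $\xi_n=\pm2$ with probability $1/8$ each, and $\xi_n=0$ with probability $3/4$.

The sequence is orthonormal, so it is an orbit of a linear isometry. The integral of $P_C\xi_n=\xi_n^+$ is $1/2$ in the first case and $1/4$ in the second. The numbers $m_N=\langle\frac1N\sum_{n=1}^NP_C\xi_n,\mathbf 1\rangle$ have the following exact values.

| $N$ | 3 | 7 | 15 | 31 | 63 | 127 |
|---|---|---|---|---|---|---|
| $m_N$ | $1/3$ | $3/7$ | $1/3$ | $13/31$ | $1/3$ | $53/127$ |

In general $m_{4^j-1}=1/3$ for $j\ge1$, while $m_{2\cdot4^j-1}\to5/12$. The projected means do not converge weakly.

**Example 5.4.** In Corollary 3.3(ii), roundness cannot be replaced by weak sequential continuity of $P_C$. Split the coordinates of $\ell^2$ into blocks of sizes $2^j$, $j\ge0$. On the $j$-th block, list the normalized rows of the Sylvester–Hadamard matrix of order $2^j$. This gives an orthonormal sequence, hence an orbit of a linear isometry.

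At least half the entries in each column of these matrices are positive. So the mean of the projections onto $\ell^2_+$, taken up to the end of any block, has norm at least $1/4$. These means converge weakly to $0$, and therefore they do not converge strongly.
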